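# Fejér Monotone Algorithms for Nonlinear Monotone Equations: Acceleration Requires Distant Trial Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient projection methods for monotone equations have two features in common. Their iterates never move away from a solution (Fejér monotonicity), and their trial points stay close to the current iterate. We determine, up to logarithmic factors, how fast a deterministic method with these features can be on unconstrained problems of high dimension. Let the operator be $L$-Lipschitz, let a solution lie within distance $D$ of the starting point, and let $\varepsilon$ be the target residual. If trial points stay within distance $R$ of the iterate, where $R\ge\varepsilon/L$ and $D/R$ exceeds an absolute constant, the optimal number of evaluations is $LD^2/(R\varepsilon)$. If this distance is at most a fixed multiple of the current residual divided by $L$, the optimal number is $(LD/\varepsilon)^2$, whereas unrestricted methods need only $O(LD/\varepsilon)$. The lower bounds allow arbitrary directions, arbitrary updates and unlimited memory. They also show that the Krasnosel'skii–Mann iteration is optimal, up to logarithmic factors, among deterministic methods for nonexpansive maps whose evaluation points are Fejér monotone.

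*Mathematics Subject Classification.* 65K05, 47H05, 90C60.

*Key words and phrases.* Nonlinear equations, Conjugate gradient, Fejér monotonicity, Lower complexity bounds.

## 1. Introduction

Suppose that $H:\mathbf R^n\to\mathbf R^n$ is monotone and $L$-Lipschitz, and that the equation

$$H(y)=0 \tag{1.1}$$

has a solution within distance $D$ of a starting point $y_0$. We count the evaluations of $H$ needed to find a point at which $\|H\|\le\varepsilon$.

Most conjugate gradient (CG) methods for (1.1) follow the scheme of Solodov and Svaiter [14]. A line search along a direction $d_k$ gives a trial point $\gamma_k$, and the next iterate is

$$y_{k+1}=y_k-\theta\,\frac{\langle H(\gamma_k),y_k-\gamma_k\rangle}{\|H(\gamma_k)\|^2}\,H(\gamma_k),\qquad 0<\theta<2. \tag{1.2}$$

A projection is added when there are constraints. Many directions have been proposed; see [6, 11] and their references. In particular, Muangchoo and Phiangsungnoen [11] combine the PRP, LS, FR and CD parameters in a family with four weights. In their convergence proof the weights enter only through a bound on $d_k$. The proof rests on this bound and on the Fejér inequality

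$$\|y_{k+1}-\bar y\|\le\|y_k-\bar y\|\quad\text{for every solution }\bar y. \tag{1.3}$$

This raises the question of how much can be gained by any choice of direction, or any other change of the method, that preserves these two properties.

Methods of extragradient type need $O((LD/\varepsilon)^2)$ evaluations [10]. The anchored methods of Yoon and Ryu [15] and of Lee and Kim [8] need only $O(LD/\varepsilon)$, which is optimal, but they do not guarantee (1.3). For nonexpansive maps the exact optimal rate is known [9, 13], and the optimal fixed-step methods have been classified [16].

Lower bounds of order $\varepsilon^{-2}$ are known for iterations of a prescribed form. These include stationary linear iterations with bounded memory [4, 5] and Krasnosel'skii–Mann iterations in general normed spaces [3]. Such results do not cover adaptive coefficients, or methods that store and combine separating hyperplanes. The distinction matters. A slow rotation of the plane is hard for a method that uses only its newest hyperplane, but stored hyperplanes locate the solution after about half a turn.

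We prove that (1.3) itself prevents acceleration when the trial points are close to the iterates. For deterministic methods in high dimension, up to logarithmic factors:

- if the trial points are within distance $R$ of the iterate, with $R\ge\varepsilon/L$ and $D/R$ large, the optimal number of evaluations is $LD^2/(R\varepsilon)$;
- if they are within distance $M\|H(y_k)\|/L$, with $M\ge1$ fixed, it is $(LD/\varepsilon)^2$.

To our knowledge, no lower bound beyond the unrestricted one, $\Omega(LD/\varepsilon)$, was known for either class.

The proof uses a wave that travels along a long lattice. A point just ahead of the iterate remains consistent with all observed data, so (1.3) forces the method to follow it. A small $\ell_1$ term stops the method from exploring the lattice ahead of the wave. The hiding of coordinates by an orthogonal map is the classical resisting oracle [12, 2].

Section 2 defines the class of methods and gives an algorithm that attains the bounds. Section 3 contains the proofs, and Section 4 gives two applications.

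**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1$ for the vector of ones, and $Sol(H)$ for the solution set of (1.1).

## 2. Fejér methods and anchored projection

The problems satisfy the following assumptions.

**Assumption 2.1.** *There is $\bar y\in Sol(H)$ with $\|y_0-\bar y\|\le D$.*

**Assumption 2.2.** *$\langle H(y)-H(y'),y-y'\rangle\ge0$ for all $y,y'$.*

**Assumption 2.3.** *$\|H(y)-H(y')\|\le L\|y-y'\|$ for all $y,y'$.*

The lower bounds hold already on a smaller class. Let $\mathcal C(L,D)$ consist of the operators that satisfy Assumption 2.1 and

$$\langle H(y)-H(y'),y-y'\rangle\ge\|H(y)-H(y')\|^2/L\quad\text{for all }y,y'. \tag{2.4}$$

Condition (2.4) says that $I-2H/L$ is nonexpansive. It implies Assumptions 2.2 and 2.3.

**Definition 2.1.** A *method* is a deterministic rule which, for $k=1,2,\dots$, computes an iterate $y_k$ and a trial point $\gamma_k$ from $n,L,D,\varepsilon,y_0$ and $H(\gamma_1),\dots,H(\gamma_{k-1})$. It succeeds at the first $k$ with $\|H(\gamma_k)\|\le\varepsilon$. We say that

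- it is a *Fejér method* if (1.3) holds;
- it has *search radius* $R$ if $\|\gamma_k-y_k\|\le R$;
- it has *relative search radius* $M$ if $\|\gamma_k-y_k\|\le M\|H(y_k)\|/L$.

Each condition is required for all $k$ and all $H\in\mathcal C(L,D)$.

Here $k$ counts evaluations. Thus $y_k$ is constant during a line search, and $\gamma_k=y_k$ is allowed. Memory, arithmetic and the length of $y_{k+1}-y_k$ are not restricted.

The following algorithm builds its direction with the anchored recursion of Lee and Kim [8]. It stops the recursion before the radius is exceeded and then applies (1.2) with $\theta=1$.

**Algorithm 1: Anchored projection**

**Input.** $y:=y_0$ and positive numbers $L,R,\varepsilon$.

**Step 1.** Put $G_0=H(y)$, and stop if $\|G_0\|\le\varepsilon$. Put $i=0$, $s_0=0$ and $\alpha=\min\{1/(2L),R/(3\|G_0\|)\}$.

**Step 2.** Compute

$$s_{i+1/2}=\tfrac{i}{i+1}(s_i-\alpha G_i),\qquad s_{i+1}=\tfrac{i}{i+1}s_i-\alpha H(y+s_{i+1/2}),\qquad G_{i+1}=H(y+s_{i+1}), \tag{2.5}$$

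and increase $i$ by one.

**Step 3.** Stop if $\|G_i\|\le\varepsilon$. If $\alpha(i+1)\|G_i\|\le R/3$, return to **Step 2**.

**Step 4.** Replace $y$ by $y+\langle G_i,s_i\rangle G_i/\|G_i\|^2$ and return to **Step 1**.

## 3. Theoretical results

We first prove the upper bounds. The next inequality is from [8]; its short proof is included.

**Lemma 3.1.** *Under Assumptions 2.2 and 2.3, for $0<\alpha\le1/L$ and $i\ge1$, the recursion (2.5) satisfies*

$$-\langle G_i,s_i\rangle\ge\tfrac12\alpha i\|G_i\|^2. \tag{3.6}$$

*Proof.* Put $G=H(y+s_{i+1/2})$. Multiplying $\langle G_{i+1}-G_i,s_{i+1}-s_i\rangle\ge0$ by $i(i+1)$ and using (2.5) gives

$$(i+1)\langle G_{i+1},s_{i+1}\rangle-i\langle G_i,s_i\rangle\le\alpha(i+1)\langle iG_i-(i+1)G_{i+1},G\rangle .$$

Lipschitz continuity gives $\|G_{i+1}-G\|\le\|G-\frac i{i+1}G_i\|$, that is,

$$(i+1)^2\|G_{i+1}\|^2-i^2\|G_i\|^2\le-2(i+1)\langle iG_i-(i+1)G_{i+1},G\rangle .$$

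Hence $\frac12\alpha i^2\|G_i\|^2+i\langle G_i,s_i\rangle$ is nonincreasing in $i$. It vanishes at $i=0$. □

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) If $\varepsilon/L\le R\le D$, Algorithm 1 satisfies (1.3), has search radius $R$, and succeeds within $290LD^2/(R\varepsilon)$ evaluations.*

*(ii) If instead $\alpha=1/(2L)$ and Step 2 is executed once per cycle, the algorithm satisfies (1.3), has relative search radius $1$, and succeeds within $32(LD/\varepsilon)^2+2$ evaluations.*

*Proof.* Step 4 projects $y$ onto a half-space that contains $Sol(H)$. It therefore decreases every $\|y-\bar y\|^2$ by at least the square of its length. By (3.6), this length is at least $\alpha i\|G_i\|/2$. In case (ii) it exceeds $\varepsilon/(4L)$, and the claim follows.

In case (i), Step 2 is entered only when $\alpha(i+1)\|G_i\|\le R/3$. If also $\|s_i\|\le R$, then $\|s_{i+1/2}\|\le R$. Since $\alpha L\le1/2$,

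$$\alpha\|H(y+s_{i+1/2})\|\le\tfrac32\alpha\|G_i\|+\frac{\|s_i\|}{2(i+1)}\le\frac R{i+1},$$

so $\|s_{i+1}\|\le R$. Step 4 has length at least $\alpha(i+1)\|G_i\|/4>R/12$, so there are at most $145D^2/R^2$ cycles.

If $\alpha=1/(2L)$, a cycle executes Step 2 at most $LR/\varepsilon$ times. Otherwise $\|G_1\|>\|G_0\|/2$, and it executes Step 2 once. As $s_{1/2}=0$, a cycle costs at most $2LR/\varepsilon$ evaluations. □

We turn to the lower bounds. The first step describes all moves that a Fejér method can make. Define the affine functions

$$\Lambda_j(\bar y)=\langle H(\gamma_j),\gamma_j-\bar y\rangle-\|H(\gamma_j)\|^2/L .$$

**Lemma 3.2.** *Let a Fejér method run on $H\in\mathcal C(L,D)$. For each $k\ge0$ there are $h_0,\dots,h_k\ge0$ such that*

$$\tfrac12\|y_k-\bar y\|^2-\tfrac12\|y_{k+1}-\bar y\|^2=h_0+\sum_{j=1}^kh_j\Lambda_j(\bar y)\quad\text{for all }\bar y\in\mathbf R^n. \tag{3.7}$$

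*In particular, $y_{k+1}=y_k-\sum_{j=1}^kh_jH(\gamma_j)$.*

*Proof.* The polyhedron $P=\{\Lambda_1\ge0,\dots,\Lambda_k\ge0\}$ contains a solution $y^*$ with $\|y^*-y_0\|\le D$. Take any $\bar y\in P$. The map that fixes $y^*$ and $\bar y$ and sends each $\gamma_j$ to $\gamma_j-2H(\gamma_j)/L$ is well defined and nonexpansive. By Kirszbraun's theorem [7], it has a nonexpansive extension to $\mathbf R^n$.

Thus some operator in $\mathcal C(L,D)$ vanishes at $\bar y$ and agrees with $H$ at $\gamma_1,\dots,\gamma_k$. The method makes the same move on this operator. So the left side of (3.7), which is affine in $\bar y$, is nonnegative on $P$. The affine Farkas lemma gives (3.7), and comparing gradients gives the last claim. □

Join consecutive iterates by segments, and traverse the segment in Lemma 3.2 in time $h_1+\dots+h_k$. This gives a path $y(u)$, $u\ge0$. With a dot denoting $d/du$, we have almost everywhere

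$$\dot y=-\sum_j\pi_jH(\gamma_j),\qquad \langle\dot y,y-\bar y\rangle+\sum_j\pi_j\Lambda_j(\bar y)=-\dot\varrho\quad\text{for all }\bar y. \tag{3.8}$$

Here $\pi(u)$ is a probability vector on the evaluations already made, and $\varrho(u)\ge0=\varrho(0)$. Indeed, over the first fraction $\theta$ of a segment, $\varrho$ changes by $\theta h_0+\frac12\theta(1-\theta)\|y_{k+1}-y_k\|^2$.

**Parameters.** Let $q$ be a large integer and $\nu$ a large constant. Put

$$\begin{gathered}r=2^{-q},\quad a=\frac1{8q^2},\quad b=\frac1{4q},\quad \ell=\frac{\ln(1/r)}b,\quad K=q^\nu,\\ \kappa=Kr,\quad\varphi=K^2r,\quad\mu=K^3r,\quad\lambda=K^4r,\quad T=K^{-10}/r .\end{gathered} \tag{3.9}$$

Until the end of Lemma 3.8, $X\lesssim X'$ means $X\le q^CX'$, where $C$ is an absolute constant **independent of $\nu$**. Likewise $O(X')$ is a quantity of norm $\lesssim X'$. Only finitely many such constants occur. We fix $\nu$ so large that each relation $X\lesssim X'$ below implies $X\le KX'/10$. We then take $q\ge q_0(\nu)$, so that in particular $K^{20}r\le1$.

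Consider vectors indexed by the integers $i$ with $|i|\le1/r$, and define

$$f(\xi)=\frac{e^{a\xi}}{1+e^{2b\xi}},\qquad z_i(t)=f(i-t),\qquad W=\operatorname{diag}(e^{bi}).$$

The wave $z(t)$ has a short front and a long tail. The next lemma gives a difference operator that transports it, and that transports nothing faster.

**Lemma 3.3.** *There are a skew-symmetric matrix $S$, with $|S_{ij}|\lesssim1$ and $S_{ij}=0$ for $|i-j|>q$, and a number $\eta\in(0,1)$ with $\eta\gtrsim1$, such that the following hold for $s,t\in[-1,1/(2r)]$.*

*(i) $-\langle W^2v,Sv\rangle\le(b+r)\|Wv\|^2$ for all $v$.*

*(ii) $|z_i^{(k)}(t)|\lesssim z_i(t)\le e^{a(i-t)}$ for $k\le3$. Also $\|z(t)\|_1\lesssim1$, $\|z(t)\|\ge1/3$ and $\|Wz(t)\|\lesssim e^{bt}$.*

*(iii) $Sz=-z'+O(r)$, $Sz'=-z''+O(r)$ and $\langle z,z'\rangle=O(r)$.*

*(iv) If $s\le t$, then $-\langle z(s),z'(t)\rangle\ge\eta\min\{1,t-s\}e^{-a(t-s)}-O(r)$.*

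*(v) If $\|x-z(t)\|\le\eta$ and $|s-t|\le\eta$, then $-\langle x,z''(s)\rangle\ge\eta$.*

*Proof.* We use the classical central difference formula of order $2q$. Put $c_*=4^q/\binom{2q}q\le2q+1$. The integrand below has mean zero, so there are $c_k=O(1)$ with

$$\psi(\omega):=\int_0^\omega\bigl(1-c_*\sin^{2q}(\xi/2)\bigr)\,d\xi=2\sum_{k=1}^qc_k\sin k\omega .$$

Let $(Sv)_i=\sum_kc_k(v_{i+k}-v_{i-k})$, where $v$ is extended by zero.

(i) By Parseval's identity, it suffices to bound

$$\operatorname{Im}\psi(\omega+\mathrm ib)=b-c_*\int_0^b\operatorname{Re}\sin^{2q}\frac{\omega+\mathrm i\xi}2\,d\xi$$

for real $\omega$. The sine has imaginary part at most $\sinh(b/2)$ in absolute value. If its modulus is at least $1/2$, it makes an angle at most $2b$ with the real axis. Since $4qb=1$, its $2q$-th power then has positive real part. Otherwise this power has modulus at most $r^2$. So the expression is at most $b+bc_*r^2\le b+r$.

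(ii) For real $\xi$ and complex $|h|\le3q$, we have $|\operatorname{Im}2bh|<\pi/2$. Hence $|f(\xi+h)|$ is at most an absolute constant times $f(\xi)$. Cauchy's estimates give the same bound for $f',f'',f'''$ when $|h|\le2q$. The other claims follow by summing geometric series and from the coordinate $i=\lfloor t\rfloor$.

(iii) The function $\psi(\omega)-\omega$ vanishes to order $2q+1$ at zero. So the difference formula differentiates polynomials of degree at most $2q$ exactly. By the bounds just proved, the Taylor polynomials of degree $2q$ of $f$ and $f'$ at $\xi$ have error $O(4^{-q}f(\xi))$ on $[\xi-q,\xi+q]$. The truncation at $|i|=1/r$ contributes $O(e^{-a/(4r)})$. This gives the first two relations, and skew-symmetry gives the third.

(iv) By (iii), $\langle z(s),z'(t)\rangle+\langle z'(s),z(t)\rangle=O(r)$. Therefore

$$-2\langle z(s),z'(t)\rangle=\sum_if(i-s)f(i-t)\bigl[(\ln f)'(i-t)-(\ln f)'(i-s)\bigr]+O(r).$$

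Every term is nonnegative, because $\ln f$ is concave. On $[-2,0]$ we have $-(\ln f)''\gtrsim1$. Hence the term $i=\lfloor s\rfloor$ is $\gtrsim\min\{1,t-s\}e^{-a(t-s)}$.

(v) By (iii), $-\langle z,z''\rangle=\|z'\|^2+O(r)$. The coordinate $\lfloor t\rfloor$ shows that $\|z'(t)\|\gtrsim1$. Now use (ii) and take $\eta$ to be a sufficiently small power of $1/q$. □

By (ii), the coordinates $i>t+\ell$ of $z(t)$ have norm $O(r)$. Also, since $a\ell<1$, a vector $x$ that vanishes for $i>s+\ell$ satisfies

$$\sum_ie^{a(i-t)}|x_i|\lesssim e^{-a(t-s)}\|x\|. \tag{3.10}$$

**The hard operator.** Fix $L\ge1/r$ and a Fejér method for $\mathcal C(L,K)$. We treat two cases together.

- Case A: the method has search radius $r$. Put $N=\lfloor K^{-11}L/r\rfloor$.
- Case B: the method has relative search radius $Lr/K$. Put $N=\lfloor K^{-16}/r^2\rfloor$.

Let $A=S+\mu I+\varphi\,\partial\|\cdot\|_1$, which is maximal monotone, and let $F=L\bigl(I-(I+A/L)^{-1}\bigr)$ be its Yosida approximation. We use three standard facts [1, Chapter 23]: $F$ satisfies (2.4); $g=F(x)$ if and only if $g\in A(x-g/L)$; and $\|F(x)\|\le\|g\|$ for every $g\in Ax$. Thus $F(0)=0$ and $\|F(x)\|\lesssim\|x\|+1$.

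In Case A we add a second block, a shift chain of the kind used in [13]. It acts on $\mathbf R^N$ by

$$\hat F(\hat x)=\tfrac L2\,(\hat x_1-\zeta,\ \hat x_2-\hat x_1,\ \dots,\ \hat x_N-\hat x_{N-1}),\qquad \zeta=K^{-3}/\sqrt N .$$

It satisfies (2.4) and vanishes at $\zeta\mathbf 1$. In Case B all terms belonging to this block are omitted.

Let $x(0)$ be $z(0)$ with its coordinates $i>\ell$ set to zero. For a matrix $Q$ with orthonormal columns, define the *coordinates* of $y\in\mathbf R^n$ and the operator $H$ by

$$(x,\hat x)=(x(0),0)+Q^T(y-y_0),\qquad H(y)=Q\bigl(F(x),\hat F(\hat x)\bigr). \tag{3.11}$$

Then $H\in\mathcal C(L,K)$ for every $Q$. Let $(x(u),\hat x(u))$ be the coordinates of the path (3.8), which lies in $y_0+\operatorname{range}Q$.

We follow three scalar functions of $u$. The *phase* $\tau$ is the continuous solution of $\langle x,z'(\tau)\rangle=0$ with $\tau(0)=O(r)$; this initial value exists by Lemma 3.3(iii) and (v). The other two are

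$$t(u)=\lambda+\max_{u'\le u}\tau(u'),\qquad E=e^{-2b\tau}\|Wv\|^2,\quad\text{where } v_i=\operatorname{sign}(x_i)\,(|x_i|-\kappa)_+ .$$

Note that $0\le t(0)\le2\lambda$ and $E(0)\lesssim1$. We shall prove that the conditions

$$\|x-z(t)\|\le1/K,\qquad t-\tau\le\eta/2,\qquad E\le E(0)+1,\qquad t\le T \tag{3.12}$$

hold until the $N$-th evaluation. They are strict at $u=0$. While they hold, $B:=-\langle x,z''(\tau)\rangle$ satisfies $\eta\le B\lesssim1$, so $\tau$ can be continued and is piecewise smooth.

The columns of $Q$ are chosen during the run. When $\gamma_j$ is announced, we choose the missing columns of the first block with index $i\le t+\ell$, and the $j$-th column of the second block. Each new column is orthogonal to the earlier columns and to $\gamma-y_0$ for every trial point $\gamma$ announced so far. This is possible when $n\ge2/r+1+2N$.

In Lemmas 3.4–3.7 we assume that (3.12) has held up to the present time. We write $x_j,v_j,\tau_j,t_j$ for the values of $x,v,\tau,t$ at the $j$-th evaluation; the index $i$ always refers to a coordinate. Put

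$$w_j=e^{-a(t-t_j)},\qquad |d|_t=\sum_ie^{a(i-t)}|d_i|+e^{-bt}\|Wd\| .$$

**Lemma 3.4.** *The answer $H(\gamma_j)=Q(g_j,\hat g_j)$ involves only the columns already chosen, and $\langle\mathbf 1,\hat g_j\rangle=-L\zeta/2$. Moreover,*

$$g_j=(S+\mu I)p_j+\varphi\chi_j,\qquad\chi_j\in\partial\|p_j\|_1,\qquad\|p_j-x_j\|\lesssim r, \tag{3.13}$$

*where $p_j+g_j/L$ is the first coordinate block of $\gamma_j$. The vectors $x_j,p_j,g_j$ vanish for $i>t_j+\ell$. Finally, $\|g_j\|\lesssim1$ and $|g_j|_t\lesssim K^2w_j$.*

*Proof.* We use induction on $j$. Every completion of $Q$ that follows the orthogonality rule reproduces the earlier answers. So Lemma 3.2 and the radius condition apply, and $x_j$ vanishes for $i>t_j+\ell$.

Let $\tilde x$ be the first coordinate block of $\gamma_j$. It also vanishes for $i>t_j+\ell$. We have $\|\tilde x-x_j\|\le r$; in Case B this uses $\|F(x_j)\|\le K$.

Restrict $A$ to the coordinates $i\le t_j+\ell$, and solve $\tilde x=p+g/L$ with $g$ in the image of $p$ under the restricted operator. Then $\|g\|\lesssim1$, so $\|p-x_j\|\lesssim r$. Extend $p$ and $g$ by zero.

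Since $E\lesssim1$ and $e^{-b\ell}=r$, the last $q$ retained coordinates of $v_j$ are $O(r)$. Those of $p$ are therefore $O(\kappa)$. Hence $|(Sp)_i|\le\varphi$ for $i>t_j+\ell$. Choosing $\chi_i=-(Sp)_i/\varphi$ on these coordinates shows that $g\in Ap$. Thus $g=F(\tilde x)$, and (3.13) holds.

The second block of $\gamma_j$ vanishes from coordinate $j$ onward. So $\hat g_j$ vanishes after coordinate $j$, and its coordinates sum to $-L\zeta/2$.

By (3.13), $g_j$ differs from $(S+\mu I)v_j$ by at most $2\varphi$ in each coordinate. Its support then gives

$$\|Wg_j\|\lesssim\|Wv_j\|+\varphi e^{b(t_j+\ell)}\lesssim K^2e^{bt_j}.$$

Together with (3.10) and $b\ge a$, this bounds $|g_j|_t$. □

Define

$$\sigma_j=\langle g_j,p_j-z(t)\rangle,\qquad\delta_j=-\frac{\langle g_j,z'(\tau)\rangle}B,\qquad\Gamma=\int_0^u\sum_j\pi_j\sigma_j,\qquad\vartheta=\int_0^u\sum_j\pi_jw_j .$$

Differentiating $\langle x,z'(\tau)\rangle=0$ gives $\dot\tau=\sum_j\pi_j\delta_j$. Part (i) of the next lemma says that no answer excludes $z(t)$ as a solution.

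**Lemma 3.5.** *For every evaluation $j$ already made:*

*(i) $\sigma_j\gtrsim\min\{1,t-\tau_j\}\,w_j+\mu$.*

*(ii) $|\delta_j|\lesssim w_j$, $\ |\delta_j-1|\lesssim|x-x_j|_t+\mu$, and $\|g_j\|>1/K$.*

*Furthermore, almost everywhere and for an absolute constant $C$,*

$$\dot t\lesssim\dot\vartheta\le1,\qquad\dot\vartheta\le q^C\dot\tau+O(\dot\Gamma). \tag{3.14}$$

*Proof.* (i) If $t-t_j\le\eta$, integrate Lemma 3.3(v) from $\tau_j$ to $t$. This gives $-\langle x_j,z'(t)\rangle\ge\eta(t-\tau_j)$.

If $t-t_j>\eta$, split $x_j-z(t_j)$ at the coordinate $t_j+\ell$. The two parts have norms at most $1/K$ and $O(r)$. By Lemma 3.3(iv) and (3.10),

$$-\langle x_j,z'(t)\rangle\ge\eta^2w_j-O(w_j/K)-O(r).$$

In both cases, $-\langle x_j,z'(t)\rangle\ge\frac12\eta^2\min\{1,t-\tau_j\}w_j-O(r)$.

The three terms of (3.13) contribute to $\sigma_j$ as follows:

$$\begin{aligned}\langle Sp_j,p_j-z(t)\rangle&=-\langle x_j,z'(t)\rangle+O(r),\\ \mu\langle p_j,p_j-z(t)\rangle&\ge\mu/16-O(\mu w_j),\\ \varphi\langle\chi_j,p_j-z(t)\rangle&\ge-\varphi\|z(t)\|_1 .\end{aligned}$$

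The error terms are absorbed, because $t-\tau_j\ge\lambda=K\mu$ and $\mu=K\varphi$.

(ii) The first bound follows from (3.10). By (3.13) and Lemma 3.3(iii),

$$B\delta_j=-\langle x_j,z''(\tau)\rangle+O(\mu)=B+\langle x-x_j,z''(\tau)\rangle+O(\mu),$$

which gives the second. If $t-t_j\le\eta/2$, the first equality and Lemma 3.3(v) give $B\delta_j\ge\eta/2$. At the time of the $j$-th evaluation this yields $\|g_j\|\gtrsim1$.

For (3.14), note that $\dot t\le|\dot\tau|\lesssim\dot\vartheta$. If $t-t_j\le\eta/2$, we have just seen that $\delta_j\gtrsim1$. Otherwise $|\delta_j|\lesssim w_j\lesssim\sigma_j$ by (i). So $w_j\le q^C\delta_j+O(\sigma_j)$ for every $j$, and we average with the weights $\pi_j$. □

**Lemma 3.6.** *We have*

$$\|x-z(t)\|^2+\|\hat x-\zeta\mathbf 1\|^2+\Gamma\lesssim K^{-6},\qquad t-\tau\lesssim K^{-3}. \tag{3.15}$$

*Proof.* Apply (3.8) at the point of $y_0+\operatorname{range}Q$ with coordinates $(z(t),\zeta\mathbf 1)$. At this point $\Lambda_j\ge\sigma_j$, because $\hat F$ satisfies (2.4) and vanishes at $\zeta\mathbf 1$. Hence

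$$\frac d{du}\Bigl(\tfrac12\|x-z(t)\|^2+\tfrac12\|\hat x-\zeta\mathbf 1\|^2+\Gamma+\varrho\Bigr)\le\dot t\,\langle z(t)-x,z'(t)\rangle .$$

Wherever $\dot t>0$ we have $t=\tau+\lambda$. Since $\langle x,z'(\tau)\rangle=0$ and $\langle z,z'\rangle=O(r)$, the right side is $O(\lambda\dot t)$. The initial value of the bracket is $O(K^{-6})$, and $\lambda T=K^{-6}$. This proves the first claim.

For the second, Lemma 3.3(v) gives $\eta(t-\tau)\le-\langle x,z'(t)\rangle\lesssim\|x-z(t)\|+r$. □

The next lemma shows that the method cannot build a disturbance ahead of the wave. This is where the $\ell_1$ term is needed.

**Lemma 3.7.** *We have $E-E(0)\lesssim K^{-2}$.*

*Proof.* We have $\dot E=2\sum_j\pi_j\Phi_j$, where

$$\Phi_j=-e^{-2b\tau}\langle W^2v,g_j\rangle-bE\delta_j .$$

Lemmas 3.4 and 3.5(ii) give

$$\Phi_j\lesssim K^2w_j . \tag{3.16}$$

Recent evaluations need a better bound. Put $d=x-x_j$ and write $p_j=v-d+c$, where $c=(x-v)+(p_j-x_j)$. Then $\|c\|_\infty\le2\kappa$, so $\|(S+\mu I)c\|_\infty\le\varphi$. By (3.13) and Lemma 3.3(i),

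$$-\langle W^2v,g_j\rangle\le(b+r)\|Wv\|^2+O(\|Wv\|\,\|Wd\|)+\varphi\sum_ie^{2bi}\bigl(|v_i|-v_i(\chi_j)_i\bigr).$$

A term of the last sum vanishes unless $v_i\ne0$ and $v_i(p_j)_i\le0$. In that case $i\le t+\ell$ and

$$|v_i|+\kappa=|x_i|\le|x_i-(p_j)_i|\le|d_i|+\kappa .$$

The last term is therefore at most

$$2\varphi\sum_{i\le t+\ell}e^{2bi}|d_i|\lesssim K^2e^{bt}\|Wd\| .$$

Using Lemma 3.5(ii), we obtain

$$\Phi_j\le rE+bE(1-\delta_j)+O(K^2|d|_t)\lesssim K^2|d|_t+\mu .$$

The norm $|\cdot|_t$ decreases as $t$ increases, and $|\dot x|_t\lesssim K^2\dot\vartheta$. So $|d|_t\lesssim K^2(\vartheta-\vartheta_j)$, where $\vartheta_j$ is the value of $\vartheta$ at the $j$-th evaluation. Thus

$$\Phi_j\lesssim K^4(\vartheta-\vartheta_j)+\mu . \tag{3.17}$$

For an integer $m$, let $J_m$ be the interval of past times at which $m\le t<m+1$. Let $\Gamma^{(m)}$ be the increase of $\Gamma$ over $J_{m-1}\cup J_m$. We claim that, at times in $J_m$,

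$$\Phi_j\lesssim K^4\bigl(\sigma_j+w_j\Gamma^{(m)}\bigr). \tag{3.18}$$

If $t-t_j>1$, this follows from (3.16) and Lemma 3.5(i). If $t-t_j\le1$, then $w_j\ge1/2$ and the $j$-th evaluation was made in $J_{m-1}\cup J_m$. Integrating (3.14) gives

$$\vartheta-\vartheta_j\lesssim(t-\tau_j)+\Gamma^{(m)}\lesssim\sigma_j+\Gamma^{(m)},$$

so (3.18) follows from (3.17).

By (3.18), $\dot E\lesssim K^4(\dot\Gamma+\Gamma^{(m)}\dot\vartheta)$ on $J_m$. By (3.14) and (3.15), $\vartheta$ increases by $O(1)$ over each $J_m$. Also $\sum_m\Gamma^{(m)}\le2\Gamma$. Hence $E-E(0)\lesssim K^4\Gamma\lesssim K^{-2}$. □

**Lemma 3.8.** *In Cases A and B, if $n\ge2/r+1+2N$, there is $H\in\mathcal C(L,K)$ with $\|H(\gamma_j)\|>1/K$ for a run of the method and all $j\le N$.*

*Proof.* Suppose that one of the conditions (3.12) becomes an equality no later than the $N$-th evaluation, and consider the first such time $u$. By Lemmas 3.6 and 3.7, the first three conditions are strict. So $t=T$.

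In Case A, Lemma 3.4 and (3.15) give

$$L\zeta u/2=\langle\mathbf 1,\hat x\rangle\lesssim\sqrt N\,K^{-3}.$$

Hence $u\lesssim N/L\le T/K$. By (3.14), $T-t(0)\lesssim T/K$, a contradiction.

In Case B, let $\Delta_k$ be the increase of $t$ between the $k$-th evaluation and the next one, or the time $u$ if that is earlier. During this period $\tau_j\le t_k$ for all $j\le k$. So $\dot\Gamma\gtrsim\min\{1,t-t_k\}\,\dot t$ by Lemma 3.5. Since $\min\{\Delta,\Delta^2\}\ge K\lambda\Delta-(K\lambda)^2$ for $\Delta\ge0$,

$$\Gamma\gtrsim\sum_k\min\{\Delta_k,\Delta_k^2\}\ge\tfrac12K\lambda T-N(K\lambda)^2\ge\tfrac12K^{-5}-K^{-6}.$$

This contradicts (3.15).

Thus (3.12) holds through the $N$-th evaluation. Complete $Q$ by the orthogonality rule and apply Lemma 3.5(ii). □

We can now state the main result.

**Theorem 3.2.** *There is an absolute constant $C\ge3$ such that the following holds whenever $n\ge5(LD/\varepsilon)^2$.*

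*(i) Let $\varepsilon/L\le R\le D/C$. For every deterministic Fejér method with search radius $R$, there is $H\in\mathcal C(L,D)$ on which the number of evaluations needed is at least*

$$\frac{LD^2}{R\,\varepsilon\,\ln^C(D/R)} .$$

*(ii) Let $1\le M\le LD/(C\varepsilon)$. For every deterministic Fejér method with relative search radius $M$, there is $H\in\mathcal C(L,D)$ on which the number of evaluations needed is at least*

$$\Bigl(\frac{LD}{M\varepsilon}\Bigr)^2\Big/\ln^C\frac{LD}{M\varepsilon} .$$

*Proof.* In case (ii) put $R=M\varepsilon/L$. Let $q$ be the largest integer with $q^{3\nu}2^q\le D/R$. If $C$ is large, then $q\ge q_0(\nu)$. Put $L'=LD/(K^2\varepsilon)$, so that $L'\ge1/r$.

The scaling $H\mapsto K\varepsilon H(K\,\cdot/D)$, with the starting point scaled accordingly, maps $\mathcal C(L',K)$ onto $\mathcal C(L,D)$. It takes the residual $1/K$ to $\varepsilon$. In the normalized problem, search radius $R$ becomes $KR/D\le r$. A relative search radius $M$ is unchanged, and $M\le L'r/K$.

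So Lemma 3.8 applies with $L'$ in place of $L$. The method needs more than $K^{-11}L'/r$ evaluations in case (i), and more than $K^{-16}/r^2$ in case (ii). The claims follow from $q\le\log_2(D/R)$ and $1/r\ge D/(2R(q+1)^{3\nu})$. □

By Theorem 3.1, part (i) is sharp up to the logarithmic factor. So is part (ii) for each fixed $M$.

## 4. Application to CG directions and fixed points

**Hybrid CG directions.** The algorithm of [11] uses $d_0=-H_0$ and

$$d_k=-H_k+\beta_k\Bigl(I-\frac{H_kH_k^T}{\|H_k\|^2}\Bigr)s_{k-1},\qquad\beta_k=\frac{\omega_1\langle H_k,H_k-H_{k-1}\rangle+\omega_2\|H_k\|^2}{\omega_3\|H_{k-1}\|+\omega_4\|H_{k-1}\|^2}.$$

Here $k$ counts iterations, $H_k=H(y_k)$, $s_k=\alpha_kd_k$ and all $\omega_i>0$. The step $\alpha_k$ is found by backtracking from a constant $\bar\alpha$ until $-\langle H(y_k+s_k),d_k\rangle\ge\sigma\alpha_k\|d_k\|^2$. Then (1.2) is applied.

By monotonicity, this test gives $\|s_k\|\le\|H_k\|/\sigma$. Hence $\|H_k\|$ and $\|H_k-H_{k-1}\|$ are at most $(1+2L/\sigma)\|H_{k-1}\|$. It follows that the algorithm is a Fejér method with relative search radius

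$$M=L\bar\alpha\Bigl(1+\frac{(\omega_1+\omega_2)(1+2L/\sigma)}{\omega_4\sigma}\Bigr),$$

which does not depend on $\varepsilon$, $D$ or $n$.

Theorem 3.2(ii) therefore covers this algorithm. It also covers every deterministic modification that keeps (1.3) and a bounded relative search radius. Examples are a new formula for a bounded direction, or projection onto the intersection of all previous half-spaces. In the worst case, as $\varepsilon\to0$, none of them improves on the direction $-H_k$ by more than logarithmic factors.

**Nonexpansive maps.** A map $\mathcal T$ is nonexpansive exactly when $I-\mathcal T$ satisfies (2.4) with $L=2$.

**Corollary 4.1.** *There is an absolute constant $C'$ with the following property. Let $N\ge C'$, and let $n$ be sufficiently large in terms of $N$. Consider a deterministic method whose evaluation points $y_k$ satisfy (1.3) for every nonexpansive map of $\mathbf R^n$ with a fixed point within distance $D$ of $y_0$. Then, for one such map $\mathcal T$,*

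$$\min_{1\le k\le N}\|y_k-\mathcal Ty_k\|\ge\frac D{\sqrt N\,\ln^{C'}N}.$$

*Proof.* Apply Theorem 3.2(ii) with $L=2$, $M=1$ and $\varepsilon$ equal to the right side. □

The Krasnosel'skii–Mann iteration $y_{k+1}=(y_k+\mathcal Ty_k)/2$ is such a method, and it attains $2D/\sqrt N$. Halpern's iteration attains $2D/N$ [9]. The corollary shows that every deterministic method with the latter rate must, on some problem, move an evaluation point away from a fixed point.

## 5. Conclusions

For deterministic Fejér methods on unconstrained problems of high dimension, the optimal number of evaluations with search radius $R$ is $LD^2/(R\varepsilon)$, up to logarithmic factors, throughout the range $\varepsilon/L\le R\le D/C$. Directions bounded by a multiple of the residual, used with bounded step lengths, therefore cannot lower the exponent of $\varepsilon^{-2}$, however much memory is used. A faster deterministic method must give up (1.3) or evaluate $H$ far from its iterate. Algorithm 1 shows that the second option suffices.

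These are worst-case statements, and they do not rank CG directions on particular test problems. We have not treated randomized methods, removed the logarithmic factor, or found the sharp dependence on $M$ in Theorem 3.2(ii).

## References

[1] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[2] Carmon, Y.; Duchi, J. C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.

[3] Contreras, J. P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **199** (2023), 343–374.

[4] Golowich, N.; Pattathil, S.; Daskalakis, C. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.

[5] Golowich, N.; Pattathil, S.; Daskalakis, C.; Ozdaglar, A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.

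[6] Hamiss, K.; Alshahrani, M.; Syed, M. N. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570, 2026.

[7] Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22** (1934), 77–108.

[8] Lee, S.; Kim, D. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

[9] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[10] Monteiro, R. D. C.; Svaiter, B. F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20** (2010), no. 6, 2755–2787.

[11] Muangchoo, K.; Phiangsungnoen, S. Hybrid CG-like algorithm for nonlinear equations and image restoration. *Carpathian J. Math.* **41** (2025), no. 1, 171–191.

[12] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

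[13] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[14] Solodov, M. V.; Svaiter, B. F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Kluwer, 1999.

[15] Yoon, T.; Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

[16] Yoon, T.; Ryu, E. K.; Grimmer, B. H-invariance theory: A complete characterization of minimax optimal fixed-point algorithms. arXiv:2511.14915, 2025.
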